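\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\SK}{\mathbb{S}_K}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{\bf Krylov--Safonov and Evans--Krylov Theorems for Non-degenerate Control Systems Driven by Sub-diffusion with Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
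We study the optimal control of stochastic differential equations driven by a sub-diffusion $B_{L_t}$, where $L$ is the inverse of an arbitrary strictly increasing subordinator. The diffusion term contains the control, and the control domain need not be convex. We first prove a Krylov--Safonov estimate for smooth solutions of generalized time-fractional equations in non-divergence form with measurable, uniformly elliptic coefficients. It is a H\"older estimate in space for every subordinator, and in space and time for the Caputo derivative. We then prove an Evans--Krylov theorem. For bounded Lipschitz coefficients, uniformly elliptic diffusion and a bounded $C^{1,1}$ terminal cost, the value function at active times is the unique classical solution of the Hamilton--Jacobi--Bellman equation. Its $C^{2,\gamma}$ norm at time $t$ is at most $C(\E L_{T-t})^{-\gamma/2}$, with $\gamma$ independent of the subordinator. This yields a pointwise condition that is necessary and sufficient for optimality. Under compactness, continuity, and a convexity condition on the $dt$-coefficients only, it also yields an optimal feedback in the weak formulation.

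\section{Introduction}

Control theory offers two classical routes to an optimal control. The maximum principle gives necessary conditions. For stochastic systems with controlled diffusion and a non-convex control domain, it is due to Peng \cite{Peng}. Dynamic programming leads to the {\it Hamilton--Jacobi--Bellman} (HJB) equation. If the value function is smooth, this route also gives sufficient conditions and feedback laws. For non-degenerate Brownian systems, smoothness rests on two theorems. Krylov and Safonov \cite{KS} proved a H\"older estimate for linear equations with measurable coefficients. Evans \cite{Evans} and Krylov \cite{K87} used it to obtain $C^{2,\gamma}$ estimates for HJB equations.

Zhang and Chen \cite{ZC1} proposed to model bear markets by the sub-diffusion $B_{L_t}$, where $L$ is the inverse of a subordinator independent of the Brownian motion $B$. This noise stands still on random intervals, which we call {\it traps}; all other times are {\it active}. They derived maximum principles in \cite{ZC1} and studied fully coupled forward-backward equations in \cite{ZC2}. Hao, Shi and Zhang \cite{HSZ} treated forward-backward systems with a non-convex control domain and uncontrolled diffusion, and singled out controlled diffusion as the next problem. These works require the subordinator to have a positive drift. Necessary conditions for general subordinators appear in \cite{ZC3}.

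The work closest to ours is Zhang and Chen \cite{ZC4}. For a controller who observes the remaining length of the current trap, they characterized the value function as the unique viscosity solution of a nonlocal HJB equation. They assume Lipschitz data and no ellipticity, and they note that the value function may then lack smoothness and the nonlocal term may fail to converge absolutely. It is natural to ask whether a non-degenerate sub-diffusion makes the value function smooth, as Brownian motion does.

For stable subordinators this question involves the Caputo time derivative. Viscosity solutions of such equations were studied in \cite{GN,TY}. H\"older estimates are known in divergence form (Zacher \cite{Zacher}), and when the spatial operator is nonlocal as well (Allen, Caffarelli and Vasseur \cite{ACV}, Allen \cite{Allen}). The $L^p$ theory of Dong and Kim \cite{DK} requires small mean oscillation of the coefficients in space. We know of no earlier Krylov--Safonov estimate for second-order non-divergence operators with measurable coefficients, even for the Caputo derivative.

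In this paper we prove both theorems for every strictly increasing subordinator. No scaling property is assumed. We allow drifts in both $dt$ and $dL_t$, although these measures may be mutually singular. The proof has two main steps.

First, we condition on the subordinator. The state then becomes an It\^o process plus a process of small variation, and we show that the Krylov--Safonov argument survives this perturbation. Conditioning on a subordinator is a familiar device; see X.~Zhang \cite{XZ}.

Second, we apply this estimate to the time increments of the value function, and then use elliptic theory at each fixed time. This is the classical order of argument for parabolic equations \cite{K87,Wang}. The new difficulty is that the increments must be integrated against the L\'evy measure, and their uniform modulus of continuity is in general not integrable. We bound them by increments of $L$, whose integral is controlled by a first-passage identity.

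Our results concern forward systems with bounded coefficients and uniformly elliptic diffusion. Coupling with a backward equation is not treated.

Section 2 collects the preliminaries and states the control problem. Section 3 contains the Krylov--Safonov estimate (Theorem \ref{thKS}), and Section 4 the Evans--Krylov theorem (Theorem \ref{thEK}). In Section 5 we characterize optimal controls and construct an optimal feedback. Section 6 gives an application to cash management, and Section 7 some concluding remarks.

\section{Problem statement and preliminaries}

We write $\BB_M(x)$ for a closed ball in $\R^d$, $\BB_M=\BB_M(0)$, and $a:P=\operatorname{tr}(aP)$. The supremum norm $\|\cdot\|_0$, the H\"older seminorm $[\,\cdot\,]_\gamma$, the norms $\|\cdot\|_{k+\gamma}$ and the derivative $D$ all refer to the space variable. For a fixed $K\geqslant1$, $\SK$ is the set of symmetric matrices with eigenvalues in $[1/K,K]$.

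\subsection{Properties of sub-diffusion}

Let $B$ be a $d$-dimensional Brownian motion. Let $S$ be an independent subordinator with drift $\kappa\geqslant0$, L\'evy measure $\nu$, Laplace exponent $\Phi$ and jump measure $\mathfrak n(dr,dh)$. We assume that $\kappa>0$ or $\nu$ is infinite, so that $S$ is strictly increasing. Put
\[
L_s=\inf\{r\geqslant0:S_r>s\},\quad \Lambda(s)=\E L_s,\quad \bar\nu(y)=\nu((y,\infty)),\quad m=\kappa+\int(h\wedge1)\,\nu(dh).
\]
Thus $L_s=0$ for $s\leqslant0$. Let $O_s=\{S_{L_s-}<s<S_{L_s}\}$ be the event that $S$ jumps over $s$.

\begin{mylem}\label{lemS}
Let $s>0$.

i) $\E e^{cL_s}<\infty$ for every $c$, with a bound depending only on $c$, $s$ and a lower bound for $\Phi$ that tends to infinity. The function $\Lambda$ is continuous, and $\Lambda(y)\geqslant y\Lambda(s)/(2s)$ for $0<y\leqslant s$.

ii) For $0<\beta\leqslant1/2$ we have $\Lambda(s)^{-\beta}\leqslant\E L_s^{-\beta}\leqslant2\Lambda(s)^{-\beta}$.

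iii) For every predictable $\Theta\geqslant0$ and every Borel set $I\subset(0,\infty)$,
\begin{equation}\label{comp}
\int_I\E\Big[\int_{L_{s-h}}^{L_s}\Theta_r\,dr\Big]\nu(dh)=\E\big[\Theta_{L_s};\,O_s,\ S_{L_s}-S_{L_s-}\in I\big].
\end{equation}
For $I=(0,\infty)$ the left side equals $\E\int_0^{L_s}\Theta_r\bar\nu(s-S_r)\,dr$.

iv) If $\kappa=0$, then $\PP(O_s)=1$. If $\kappa>0$, then $\kappa(L_s-L_{s-\eta})\leqslant\eta$ for $\eta>0$, and
\[
\limsup_{\eta\downarrow0}\ \kappa\big(\Lambda(s)-\Lambda(s-\eta)\big)/\eta\leqslant1-\PP(O_s).
\]
\end{mylem}
\begin{proof}
i) Use $\PP(L_s>r)\leqslant e^{\theta s-r\Phi(\theta)}$, the continuity of $L$, and the subadditivity of the renewal function $\Lambda$.

ii) The first bound is Jensen's inequality. If $p=\PP(S_r>s)$, then $\PP(L_s>kr)\leqslant(1-p)^k$, so $\Lambda(s)\leqslant r/p$. Hence $\PP(L_s<r)\leqslant r/\Lambda(s)$, which gives the second bound.

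iii) Apply the compensation formula to $\Theta_r1_{\{s-h<S_{r-}<s\}}1_I(h)$.

iv) The first statement is Kesten's theorem \cite{Kesten}; see \cite[Chapter III]{Bertoin}. The bound on $L$ holds because $S_r-\kappa r$ is non-decreasing. On $O_s$ we have $L_{s-\eta}=L_s$ for small $\eta$, so Fatou's lemma gives the last statement.
\end{proof}

The generator of $t+S_r$ is
\[
\cA w(t,x)=\kappa\,\partial_tw(t,x)+\int\big[w(t+h,x)-w(t,x)\big]\nu(dh).
\]
In the $\alpha$-stable case, $\kappa=0$ and $\bar\nu(y)=y^{-\alpha}/\Gamma(1-\alpha)$. If in this case $w(t,x)=u((T-t)^+,x)$, then $-\cA w(t,x)$ is the Caputo derivative of $u$ of order $\alpha$ at time $T-t$.

\subsection{Classical estimates for Bellman equations}

We quote two known results. For the first, see \cite{K87,Safonov,CC,Wang,CKS}.

\begin{mylem}\label{lemB}
Let $F[u]=\inf_v\{a^v:D^2u+\beta^v\cdot Du+f^v\}$, where $a^v\in\SK$, and $a^v,\beta^v,f^v$ are bounded and Lipschitz in $(t,x)$, uniformly in $v$. There is $\bar\gamma=\bar\gamma(d,K)\in(0,1)$ such that the following hold for $0<\gamma\leqslant\bar\gamma$.

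i) For fixed $t$ and $u\in C_b^2(\R^d)$,
\[
\|u\|_{1+\gamma}\leqslant C\big(1+\|u\|_0+\|F[u]\|_0\big),\qquad \|u\|_{2+\gamma}\leqslant C\big(1+\|u\|_0+\|F[u]\|_\gamma\big).
\]
Here $C$ depends only on $d,K,\gamma$ and the bounds and Lipschitz constants of the coefficients.

ii) For constants $k>0$, $c\geqslant0$ and for $\phi\in C_b^\infty$, the problem $k\partial_tu+F[u]-cu=0$, $u(T)=\phi$, has a unique solution in $C_b^{1+\gamma/2,2+\gamma}([0,T]\times\R^d)$.
\end{mylem}

Let $\mathcal M^-(P)$ and $\mathcal M^+(P)$ be the minimum and the maximum of $a:P$ over $a\in\SK$. Let $Q_*=[3/4,1]\times\BB_{1/2}$.

\begin{mylem}\label{lemP}
Let $f\geqslant0$ be smooth with support in $\{|r|<M,\,|x|<M\}$, where $M\geqslant2$. Let $\psi^\pm$ be the bounded classical solutions of $\partial_r\psi^\pm+\mathcal M^\pm(D^2\psi^\pm)+f=0$ on $[0,M]\times\R^d$ with $\psi^\pm(M)=0$.

i) $|\psi^\pm|+|D\psi^\pm|\leqslant C(d,K,M)\|f\|_{L^{d+3}}$.

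ii) If $f\geqslant1$ on a set $\Gamma\subset Q_*$ with $|\Gamma|\geqslant|Q_*|/3$, then $\psi^-\geqslant c_0(d,K)>0$ on $[0,1/4]\times\BB_{1/2}$.
\end{mylem}

Part i) combines the parabolic Aleksandrov estimate with the interior gradient estimate \cite{Wang,CKS}. Part ii) is the lower bound for Green potentials in the classical Krylov--Safonov theory \cite{K12}.

\subsection{Stochastic optimal control problem for systems driven by sub-diffusion}

Let $U$ be a nonempty Borel subset of a Euclidean space, and let $0\leqslant t<T$. For $s\geqslant t$, put $X_s=B_{L_{s-t}}$, and let $R_s=t+S_{L_{s-t}}-s$ be the overshoot. Consider the system and cost
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(s)&=b(s,x(s),v(s))\,ds+\delta(s,x(s),v(s))\,dL_{s-t}+\sigma(s,x(s),v(s))\,dX_s,\\
x(t)&=x,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{cost}
J(t,x;v)=\E\Big[\int_t^Tg(s,x(s),v(s))\,ds+\int_t^T\ell(s,x(s),v(s))\,dL_{s-t}+\phi(x(T))\Big].
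\end{equation}

\begin{assumption}\label{A1}
i) The functions $b,\delta$ (valued in $\R^d$), $\sigma$ (valued in $\R^{d\times d}$) and $g,\ell$ (real valued) are Borel, bounded by $K$, and $K$-Lipschitz in $(t,x)$ for each $v$.

ii) $a:=\frac12\sigma\sigma^\top$ takes values in $\SK$.

iii) $\phi$ and $D\phi$ are bounded by $K$, and $D\phi$ is $K$-Lipschitz.
\end{assumption}

As in \cite{ZC1,HSZ}, there are two classes of controls. The class $\cU'$ consists of the $U$-valued processes that are progressively measurable for the augmented filtration of $X$. The class $\cU$ is defined in the same way with $(X,R)$. {\it We fix one of the two classes and call its members admissible; all results hold for both.} The value function is
\[
V(t,x)=\inf_{v\ \rm admissible}J(t,x;v)\quad(t<T),\qquad V(t,x)=\phi(x)\quad(t\geqslant T).
\]
It is the value at an active time, since the clock starts afresh at $t$.

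Following the usual treatment of piecewise deterministic processes \cite{Davis}, we regard the whole behavior during a trap as one action. A {\it plan} is a Borel function $\pi(\theta,h)\in U$. It gives the control at age $\theta$ in a trap of length $h$. For the class $\cU'$ we require that $\pi$ does not depend on $h$. Given $(t,x,\pi,h)$, put $s=T-t$, solve $\dot z(\theta)=b(t+\theta,z(\theta),\pi(\theta,h))$ with $z(0)=x$, and set
\[
\zeta(t,x,\pi,h)=z(h\wedge s)-x,\qquad G(t,x,\pi,h)=\int_0^{h\wedge s}g(t+\theta,z(\theta),\pi(\theta,h))\,d\theta.
\]
By Gronwall's inequality, for $\chi=\zeta$ or $\chi=G$, fixed $(\pi,h)$ and $0\leqslant\eta\leqslant s$,
\begin{equation}\label{zeta}
\begin{gathered}
|\chi|\leqslant K(h\wedge T),\qquad |\chi(t,x)-\chi(t,y)|\leqslant C(h\wedge T)|x-y|,\\
|\chi(t+\eta,x)-\chi(t,x)|\leqslant C\eta(h\wedge T)+K\big(h\wedge s-h\wedge(s-\eta)\big).
\end{gathered}
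\end{equation}

Up to a null set for $(ds+dL_{s-t})\,d\PP$, an admissible control is predictable. It therefore has the form $v(s)=\mathbf v(s,X_{\cdot\wedge s},R_s)$ with $\mathbf v$ Borel, where the last argument is absent for $\cU'$. With $t_r=t+S_{r-}$, define the predictable processes
\begin{equation}\label{pair}
v_r=\mathbf v(t_r,X_{\cdot\wedge t_r},0),\qquad \pi_r(\theta,h)=\mathbf v(t_r+\theta,X_{\cdot\wedge t_r},h-\theta).
\end{equation}
Thus $\pi_r$ is the plan that would be followed if a trap began at $t_r$. Let $\tau=L_{T-t}$ and $\xi_r=x((t+S_r)\wedge T)$. A change of time turns \eqref{state} and \eqref{cost} into
\begin{equation}\label{oper}
\begin{aligned}
d\xi_r&=(\delta+\kappa b)(t_r,\xi_r,v_r)\,dr+\sigma(t_r,\xi_r,v_r)\,dB_r+\int\zeta(t_r,\xi_{r-},\pi_r,h)\,\mathfrak n(dr,dh),\quad r\leqslant\tau,\\
J&=\E\Big[\int_0^\tau(\ell+\kappa g)(t_r,\xi_r,v_r)\,dr+\int_{(0,\tau]}\int G(t_r,\xi_{r-},\pi_r,h)\,\mathfrak n(dr,dh)+\phi(\xi_\tau)\Big].
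\end{aligned}
\end{equation}
More generally, a {\it weak strategy} is a predictable pair $(v_r,\pi_r)$ on any filtered probability space on which $(B,S)$ is a L\'evy process with the given law. Its state and cost are defined by \eqref{oper}.

Define the Hamiltonian and the trap operator by
\[
\cH(t,x,p,P,v)=a:P+(\delta+\kappa b)\cdot p+\ell+\kappa g,\qquad H=\inf_{v\in U}\cH,
\]
\[
\cT^\pi W(t,x)=\int\big[W(t+h,x+\zeta)-W(t+h,x)+G\big]\nu(dh),\qquad \cT W=\inf_\pi\cT^\pi W.
\]
The HJB equation is
\begin{equation}\label{HJB}
\mathcal E[W]:=\cA W+H(t,x,DW,D^2W)+\cT W=0\quad(t<T),\qquad W=\phi\quad(t\geqslant T).
\end{equation}
For the class $\cU$ it corresponds to the second-order equation at zero overshoot in \cite{ZC4}.

\begin{mydef}
A classical solution of \eqref{HJB} is a bounded, uniformly continuous function $W$ on $[0,\infty)\times\R^d$, uniformly Lipschitz in $x$, with the following properties.

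i) For each $T'<T$, the derivatives $DW$, $D^2W$, and also $\partial_tW$ if $\kappa>0$, are bounded and uniformly continuous on $[0,T']\times\R^d$.

ii) $\int|W(t+h,x)-W(t,x)|\,\nu(dh)$ is bounded on each of these sets.

iii) Equation \eqref{HJB} holds at every point.
\end{mydef}

\section{Krylov--Safonov estimate for sub-diffusions}

A {\it perturbed It\^o process} starting from $(q,x)$ is a process
\[
\xi_r=x+\int_q^r\sigma_u\,dB_u+A_r,\qquad r\geqslant q,
\]
where $\sigma$ is progressively measurable, $\frac12\sigma\sigma^\top\in\SK$, and $A$ is adapted, right-continuous and of finite variation, with $A_q=0$. We write $|A|_r$ for its variation on $[q,r]$. The process $A$ may have jumps.

\begin{mylem}\label{lemG}
Let $\xi$ be a perturbed It\^o process starting from $(q,x)$.

i) If $q=0$, and $f\geqslant0$ is a Borel function on $[0,M]\times\R^d$ that vanishes for $|x|>M$, then
\[
\E\int_0^Mf(r,\xi_r)\,dr\leqslant C(d,K,M)\big(1+\E|A|_M\big)\|f\|_{L^{d+3}}.
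\]

ii) There are $\eps_0,p\in(0,1)$ and $M_0\geqslant1$, depending only on $d$ and $K$, with the following property. Suppose $(q,x)\in[0,1/4]\times\BB_{1/2}$ and $|A|_1\leqslant\eps_0$. Let $\Gamma\subset Q_*$ be compact with $|\Gamma|\geqslant|Q_*|/3$. Then, with probability at least $p$, $(r,\xi_r)$ hits $\Gamma$ before $\xi$ leaves $\BB_{M_0}$.
\end{mylem}
\begin{proof}
Let $f$ and $\psi^\pm$ be as in Lemma \ref{lemP}. For every $a\in\SK$,
\[
\partial_r\psi^++a:D^2\psi^+\leqslant-f\leqslant\partial_r\psi^-+a:D^2\psi^-.
\]
In It\^o's formula for $\psi^\pm(r,\xi_r)$, the total contribution of $A$, jumps included, is at most $\sup|D\psi^\pm|\,|A|_M$ in absolute value. Therefore
\begin{equation}\label{two}
\psi^-(q,x)-\sup|D\psi^-|\,\E|A|_M\leqslant\E\int_q^Mf(r,\xi_r)\,dr\leqslant\psi^+(q,x)+\sup|D\psi^+|\,\E|A|_M.
\end{equation}
For i), freeze $A$ after time $M$ and use the upper bound with $M+2$ in place of $M$. This proves the estimate for smooth $f$. It extends to Borel $f$ by the regularity of the occupation measure.

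For ii), freeze $A$ after time $1$ and take $M=2$. Choose smooth functions $f\leqslant1$ that decrease to $1_\Gamma$. By Lemma \ref{lemP}, $\psi^-(q,x)\geqslant c_0$ and $|D\psi^-|\leqslant C_1(d,K)$. If $\eps_0\leqslant c_0/(2C_1)$, then \eqref{two} gives $\E\int_q^11_\Gamma(r,\xi_r)\,dr\geqslant c_0/2$. So $\Gamma$ is hit with probability at least $c_0/2$. By Doob's inequality, for large $M_0$ the process leaves $\BB_{M_0}$ by time $1$ with probability at most $c_0/4$. Take $p=c_0/4$.
\end{proof}

\begin{mylem}\label{lemO}
There are $\gamma_0\in(0,1)$ and $C$, depending only on $d$ and $K$, with the following property. Let $\rho_*>0$ and $x_0\in\R^d$. Under $\PP_{q,x}$, let $\xi$ be a perturbed It\^o process starting from $(q,x)$, such that
\[
|A|_{\rho^2}\leqslant\eps_0\rho\qquad\text{whenever }q\leqslant\rho^2\leqslant\rho_*^2.
\]
Let $u$ be a bounded Borel function. Assume that $u(q,x)=\E_{q,x}u(\tau,\xi_\tau)$ for every stopping time $\tau\in[q,\rho_*^2]$ such that $\xi$ stays in $\BB_{(M_0+1)\rho_*}(x_0)$ on $[q,\tau]$. Then, for all $x$ and $0<\gamma\leqslant\gamma_0$,
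\[
|u(0,x)-u(0,x_0)|\leqslant C\big(|x-x_0|/\rho_*\big)^\gamma\sup|u|.
\]
\end{mylem}
\begin{proof}
For $\rho\leqslant\rho_*$, let $Q(\rho)=[0,\rho^2]\times\BB_{(M_0+1)\rho}(x_0)$. Let $\omega(\rho)$ be the oscillation of $u$ on $Q(\rho)$. Replacing $u$ by $-u$ if necessary, we may assume that $u\geqslant\inf_{Q(\rho)}u+\omega(\rho)/2$ on a compact set $\Gamma$ that fills a third of $[3\rho^2/4,\rho^2]\times\BB_{\rho/2}(x_0)$.

Start $\xi$ from $(q,x)\in Q(\rho/(2M_0+2))$. Stop it when $(r,\xi_r)$ hits $\Gamma$, when $\xi$ leaves $\BB_{M_0\rho}(x_0)$, or at time $\rho^2$, whichever comes first. Its jumps are at most $\rho$, so the stopped process stays in $Q(\rho)$. Lemma \ref{lemG} ii) and Brownian scaling give
\[
u(q,x)\geqslant\inf_{Q(\rho)}u+p\,\omega(\rho)/2.
\]
Hence $\omega(\rho/(2M_0+2))\leqslant(1-p/2)\omega(\rho)$. Iteration proves the lemma.
\end{proof}

We can now prove the main result of this section.

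\begin{mythm}\label{thKS}
Let $w$ be bounded and continuous on $[0,\infty)\times\BB_1$, and of class $C^{1,2}$ on $[0,T)\times\BB_1$. Suppose that, for a measurable $\SK$-valued function $a$ and a constant $F$,
\[
|\cA w+a(t,x):D^2w|\leqslant F\quad\text{a.e. on }[0,T)\times\BB_1.
\]

i) For $t<T$ and $x,y\in\BB_{1/2}$,
\[
|w(t,x)-w(t,y)|\leqslant C\big(1+\Lambda(T-t)^{-\gamma_0/2}\big)\big(\sup|w|+F\big)|x-y|^{\gamma_0}.
\]
The constants $C$ and $\gamma_0$ depend only on $d$ and $K$.

ii) If $S$ is $\alpha$-stable and $T=1$, then for $t,t'\in[0,1/2]$ and $x,y\in\BB_{1/4}$,
\[
|w(t,x)-w(t',y)|\leqslant C(d,K,\alpha)\big(\sup|w|+F\big)\big(|t-t'|^{\alpha/2}+|x-y|\big)^{\gamma_0/2}.
\]
\end{mythm}
\begin{proof}
We may assume $\sup|w|+F=1$. Fix $T'\in(t,T)$. The functions $\cA w$ and $D^2w$ are continuous, and $\SK$ is compact. So at every point of $[0,T']\times\BB_{3/4}$ some matrix in $\SK$ satisfies the assumed inequality. Since $\SK$ is convex, a partition of unity gives a Lipschitz $\SK$-valued function $\tilde a$ on $[0,\infty)\times\R^d$ such that $f:=\cA w+\tilde a:D^2w$ satisfies $|f|\leqslant2$ on $[0,T']\times\BB_{3/4}$.

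Solve $d\xi_r=(2\tilde a)^{1/2}(t+S_r,\xi_r)\,dB_r$ with $\xi_0=x$. Put $r_1=1\wedge L_{T'-t}$. Let $\tau$ be the minimum of $r_1$ and the first time at which $|\xi|=3/4$. By Dynkin's formula,
\[
w(t,x)=\E\Big[w(t+S_\tau,\xi_\tau)-\int_0^{r_1}f(t+S_r,\xi_r)1_{\{r<\tau\}}\,dr\Big].
\]
Now fix the path of $S$. Then $r_1$ is a constant, and $\xi$ is a strong Markov diffusion with $A=0$. Regard the conditional expectation of $w(t+S_\tau,\xi_\tau)$ as a function of the starting time and position. It satisfies the hypotheses of Lemma \ref{lemO} for each $x_0\in\BB_{1/2}$, with $\rho_*=c\sqrt{r_1}$ and $c=c(d,K)$. The same holds for $f(t+S_r,\xi_r)1_{\{r<\tau\}}$, with $\rho_*=c\sqrt r$. Hence
\[
|w(t,x)-w(t,y)|\leqslant C|x-y|^{\gamma_0}\,\E\Big[r_1^{-\gamma_0/2}+\int_0^1r^{-\gamma_0/2}\,dr\Big].
\]
Apply Lemma \ref{lemS} ii) and let $T'\uparrow T$ to obtain i).

For ii), take $T'=3/4$ and $r\leqslant1$. With probability at least $1-Cr$, we have $S_r<1/4$ and $\xi$ stays in $\BB_{1/2}$ up to time $r$. Dynkin's formula at $\tau\wedge r$ and part i) therefore give
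\[
|w(t,x)-\E w(t+S_r,x)|\leqslant Cr^{\gamma_0/2}.
\]
The density of $S_1$ has bounded variation. By scaling,
\[
|\E w(t+S_r,x)-\E w(t'+S_r,x)|\leqslant C|t-t'|\,r^{-1/\alpha}.
\]
Choose $r=|t-t'|^{\alpha/2}$ and combine these bounds with i).
\end{proof}

\section{Evans--Krylov theorem for systems driven by sub-diffusion}

Assumption \ref{A1} is in force throughout this section. We begin with a verification result.

\begin{mypro}\label{proV}
Let $W$ be a classical solution of \eqref{HJB}, and put
\[
\Delta(t,x,v,\pi)=\big[\cH(t,x,DW,D^2W,v)-H(t,x,DW,D^2W)\big]+\big[\cT^\pi W-\cT W\big](t,x)\geqslant0.
\]
Then the cost of every weak strategy is
\begin{equation}\label{gap}
J=W(t,x)+\E\int_0^\tau\Delta(t_r,\xi_r,v_r,\pi_r)\,dr.
\end{equation}
Moreover, $W=V$.
\end{mypro}
\begin{proof}
By \eqref{zeta}, the integrand of $\cT^\pi W$ is bounded by $C(h\wedge T)$. It is also uniformly continuous in $(t,x)$, uniformly in $(\pi,h)$. Fix $T'\in(t,T)$. It follows that $\Delta$ is bounded and uniformly continuous on $[0,T']\times\R^d$, uniformly in $(v,\pi)$. By \eqref{HJB}, $\cA W$ is also bounded and uniformly continuous there, and
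\[
\Delta=\cA W+\cH(t,x,DW,D^2W,v)+\cT^\pi W.
\]

Let $\tau'=L_{T'-t}$. Let $J'$ be the cost in \eqref{oper} with $\tau$ replaced by $\tau'$ and $\phi(\xi_\tau)$ replaced by $W(t+S_{\tau'},\xi_{\tau'})$. Let $W^\eps$ be a smooth average of $W(\cdot+\theta,\cdot)$ over $\theta\in(0,\eps)$. It is $C^{1,2}$ near $[0,T']\times\R^d$, and $\cA W^\eps=(\cA W)^\eps$ by Fubini's theorem. Apply Dynkin's formula to $W^\eps(t+S_r,\xi_r)$ and let $\eps\to0$. All terms converge uniformly, so
\begin{equation}\label{gap2}
J'=W(t,x)+\E\int_0^{\tau'}\Delta(t_r,\xi_r,v_r,\pi_r)\,dr.
\end{equation}
Put $e=T-T'+\E(\tau-\tau')$. Since $t+S_{\tau'}\geqslant T'$ and the coefficients are bounded,
\begin{equation}\label{tail}
|J-J'|\leqslant C(e+\sqrt e)+\sup_{t'\geqslant T'}\|W(t')-\phi\|_0.
\end{equation}
The right side does not depend on the strategy, and it tends to zero as $T'\uparrow T$. Monotone convergence gives \eqref{gap}. In particular, $V\geqslant W$.

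For the converse, choose a countably valued Borel map $(\hat v,\hat\pi)(t,x)$ with $\Delta\leqslant\eps$ on $[0,T']\times\R^d$. For $i/j<r\leqslant(i+1)/j$, use the pair $(\hat v,\hat\pi)(t+S_{i/j},\xi_{i/j})$. This defines an admissible control, because $L$ and the age of the current trap are adapted to the filtration of $X$. The increments of $(S,\xi)$ over one step tend to zero in probability as $j\to\infty$. So the integral in \eqref{gap2} has upper limit at most $\eps\Lambda(T)$. Use \eqref{tail}, and let $\eps\to0$ and $T'\uparrow T$, to get $V\leqslant W$.
\end{proof}

We call the problem {\it elementary} if $\kappa>0$, $\nu$ vanishes on some interval $(0,h_0)$, and $\phi\in C_b^\infty$. Fix
\[
\gamma=\min\{\gamma_0,\bar\gamma,1/4\},\qquad \vartheta(s)=\Lambda(s)^{-\gamma/2}.
\]
In the rest of this section, $C$ depends only on $d,K,T$, an upper bound for $m$, and a lower bound for $\Phi$ as in Lemma \ref{lemS} i). It does not depend on $h_0$, on a lower bound for $\kappa$, or on higher derivatives of $\phi$. Note that $\vartheta\geqslant1/C$ on $(0,T]$.

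\begin{mylem}\label{lemE}
For an elementary problem, $V$ is a classical solution of \eqref{HJB}, it belongs to $C_b^{1+\gamma/2,2+\gamma}([0,T]\times\R^d)$, and $|V|+|DV|\leqslant C$.
\end{mylem}
\begin{proof}
Since $\nu$ is finite, the equation reads $\kappa\partial_tW+H-\bar\nu(0)W+Q=0$, where
\[
Q(t,x)=\inf_\pi\int\big[W(t+h,x+\zeta)+G\big]\nu(dh).
\]
The function $Q(t,\cdot)$ involves $W$ only at times at least $t+h_0$. By \eqref{zeta}, $Q$ is bounded and Lipschitz if $W$ is. Lemma \ref{lemB} ii) therefore solves the equation successively on $[T-h_0,T]$, $[T-2h_0,T]$, and so on. The solutions are consistent by uniqueness, and $W=V$ by Proposition \ref{proV}.

Clearly $|V|\leqslant K(1+T+\Lambda(T))$. Start \eqref{state} from $x$ and from $y$ with the same control. Gronwall's inequality for the measure $ds+dL_{s-t}$ gives
\[
\E\big[|x(s)-y(s)|^2\mid S\big]\leqslant e^{C(T+L_T)}|x-y|^2.
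\]
Lemma \ref{lemS} i) now bounds $DV$.
\end{proof}

Let $\hat S$ be obtained from $S$ by replacing each jump $h$ by $h\wedge1$. Define the predictable processes
\[
\Xi_r=1+\sup_{0<q<r\wedge1}q^{-3/4}\hat S_q,\qquad \Theta_r=r^{-\gamma/2}+\Xi_r^{2\gamma}\geqslant1.
\]
Since $\E\hat S_q=mq$, summing over dyadic $q$ gives $\E\Xi_1\leqslant C$. As $4\gamma\leqslant1$, the variable $\Xi_1^{2\gamma}$ is bounded in $L^2$. We claim that, for $0<s\leqslant T$,
\begin{equation}\label{Theta}
\E\Theta_{L_s}\leqslant C\vartheta(s),\qquad \E\int_0^{L_s}\Theta_r\,\vartheta(s-S_r)\,dr\leqslant C.
\end{equation}
The first bound follows from Lemma \ref{lemS} ii). By the same lemma and the Markov property of $S$ at time $r$, the second expression is at most
\[
\E\int_0^{L_s}\Theta_r(L_s-r)^{-\gamma/2}\,dr\leqslant C\,\E\big[L_s^{1-\gamma}+\Xi_1^{2\gamma}L_s^{1-\gamma/2}\big]\leqslant C.
\]

The next lemma is the key estimate.

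\begin{mylem}\label{lemT}
For an elementary problem, let $N=1+\sup_{t<T}\|D^2V(t)\|_0/\vartheta(T-t)$, which is finite. For $\eta>0$, let $w_\eta(t,x)=V(t+\eta,x)-V(t,x)$. Then, with $s=T-t>0$,
\begin{align}
\|w_\eta(t)\|_0&\leqslant C\big[N(\eta\wedge T)+\Lambda(s)-\Lambda(s-\eta)\big],\label{w0}\\
[w_\eta(t)]_\gamma&\leqslant C\Big[N(\eta\wedge T)\vartheta(s)+\E\int_{L_{s-\eta}}^{L_s}\Theta_r\,dr\Big].\label{w1}
\end{align}
\end{mylem}
\begin{proof}
Write $w=w_\eta$ and $\tilde V=V(\cdot+\eta,\cdot)$.

{\it Step 1. The error made by shifting time.} Suppose $s>\eta$. Then $\mathcal E[V](t+\eta,x)=0$, and $\cA$ commutes with time shifts. By Assumption \ref{A1}, \eqref{zeta} and the bound on $DV$, we get $|\mathcal E[\tilde V](t,x)|\leqslant F(t)$, where
\[
F(t)=C\eta\big(1+\|D^2V(t+\eta)\|_0\big)+C\int_0^\eta\bar\nu(s-\theta)\,d\theta.
\]
Here we used $\int(h\wedge s-h\wedge(s-\eta))\,\nu(dh)=\int_0^\eta\bar\nu(s-\theta)\,d\theta$. If $s\leqslant\eta$, then $\tilde V=\phi$ from time $t$ on. So $\cA\tilde V=0$, and the same bound holds with $F(t)=C$.

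{\it Step 2. Linearization.} Consider triples $(a,\beta,k)$, where $a\in\SK$, $|\beta|\leqslant K(1+m)$, and $k(h,dy)$ is a probability kernel carried by $\{|y|\leqslant K(h\wedge T)\}$. They form a convex set, and
\[
\cL w=\cA w+a:D^2w+\beta\cdot Dw+\iint\big[w(t+h,x+y)-w(t+h,x)\big]k(h,dy)\,\nu(dh)
\]
is affine in the triple. At a given point, each pair $(v,\pi)$ determines such a triple. Hence $\mathcal E[\tilde V]-\mathcal E[V]$ lies between the infimum and the supremum of $\cL w$ over all triples. Fix $\eps>0$. By convexity, at each point some triple satisfies $|\cL w|\leqslant F+\eps$.

Consider the two strips $\{t<T-\eta\}$ and $\{T-\eta\leqslant t<T\}$. On each of them, $F$ and $\cL w$ are uniformly continuous, uniformly in the triple. A partition of unity on a fine grid in each strip therefore gives a triple depending on $(t,x)$, with $a$ and $\beta$ Lipschitz in $x$, such that $|\cL w|\leqslant F+2\eps$ everywhere.

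Let $\xi$ start from $x$. Between the jumps of $S$, let it solve $d\xi=\beta\,dr+(2a)^{1/2}dB$, with coefficients evaluated at $(t+S_r,\xi_r)$. At a jump of size $h$, let it move according to $k(t+S_{r-},\xi_{r-},h,\cdot)$. The function $w$ is continuous, is $C^{1,2}$ on each strip, and vanishes from time $T$ on. Since $S$ is strictly increasing, Dynkin's formula gives
\begin{equation}\label{rep}
w(t,x)=-\E\int_0^{L_s}\cL w(t+S_r,\xi_r)\,dr.
\end{equation}

{\it Step 3. Conditioning on $S$.} Fix the path of $S$ and a time $r<L_s$. Then $\xi$ is a strong Markov perturbed It\^o process. For $\rho^2<r\wedge1$,
\[
|A|_{\rho^2}\leqslant C(\rho^2+\hat S_{\rho^2})\leqslant C\,\Xi_r\,\rho^{3/2}.
\]
So Lemma \ref{lemO} applies to the conditional expectation of $\cL w(t+S_r,\xi_r)$, with $\rho_*=C^{-1}\min\{\sqrt r,\Xi_r^{-2}\}$. Note that $\rho_*^{-\gamma}\leqslant C\Theta_r$. Insert this in \eqref{rep} and let $\eps\to0$:
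\begin{equation}\label{wF}
\|w(t)\|_0\leqslant\E\int_0^{L_s}F(t+S_r)\,dr,\qquad [w(t)]_\gamma\leqslant C\,\E\int_0^{L_s}\Theta_rF(t+S_r)\,dr.
\end{equation}

{\it Step 4. Integration of the error.} On $(L_{s-\eta},L_s)$ we have $F=C$, which gives the last terms in \eqref{w0} and \eqref{w1}. The interval $(0,L_{s-\eta})$ is nonempty only if $\eta<s$. There the first part of $F(t+S_r)$ is at most $C\eta N\vartheta(s-\eta-S_r)$. By \eqref{Theta}, it contributes at most $C\eta N$ to both bounds in \eqref{wF}.

For the second part of $F$ we use Lemma \ref{lemS} iii) at the level $s-\theta$. Its contribution to the first bound is at most $C\eta$. By \eqref{Theta} and Lemma \ref{lemS} i), its contribution to the second is at most
\[
C\int_0^\eta\E\Theta_{L_{s-\theta}}\,d\theta\leqslant C\vartheta(s)\int_0^\eta(1-\theta/s)^{-\gamma/2}\,d\theta\leqslant C\eta\,\vartheta(s).
\]
This proves \eqref{w0} and \eqref{w1}.
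\end{proof}

\begin{mypro}\label{proU}
For an elementary problem, $N\leqslant C$ and $\|V(t)\|_{2+\gamma}\leqslant C\vartheta(T-t)$ for $t<T$.
\end{mypro}
\begin{proof}
We have
\[
\cA V=\lim_{\eta\downarrow0}\kappa w_\eta/\eta+\int w_h\,\nu(dh).
\]
Integrate \eqref{w0} and \eqref{w1} against $\nu$. By \eqref{comp}, their last terms contribute at most $C$ and $C\,\E\Theta_{L_s}\leqslant C\vartheta(s)$, respectively. For the limit, use $\kappa(L_s-L_{s-\eta})\leqslant\eta$, together with $\Theta_r\leqslant L_{s-\eta}^{-\gamma/2}+\Xi_1^{2\gamma}$ for $r\geqslant L_{s-\eta}$. We obtain
\[
\|\cA V(t)\|_0\leqslant CN,\qquad [\cA V(t)]_\gamma\leqslant CN\vartheta(s).
\]
Also $\|\cT V(t)\|_0\leqslant C$, by \eqref{zeta} and Lemma \ref{lemE}. At each fixed time, \eqref{HJB} is the elliptic equation
\[
H(t,x,DV,D^2V)=-\cA V-\cT V.
\]
Lemma \ref{lemB} i) gives $\|V(t)\|_{1+\gamma}\leqslant CN$ for $t<T$. For $t\geqslant T$ this holds by Assumption \ref{A1} iii). Next,
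\[
V(t+h,x+\zeta)-V(t+h,x)=\zeta\cdot\int_0^1DV(t+h,x+\theta\zeta)\,d\theta.
\]
By \eqref{zeta}, this function of $x$ has $C^\gamma$ norm at most $CN(h\wedge T)$, uniformly in $\pi$. The same is true of $G$. Hence $\|\cT V(t)\|_\gamma\leqslant CN$, and Lemma \ref{lemB} i) gives
\[
\|V(t)\|_{2+\gamma}\leqslant CN\vartheta(T-t).
\]
Finally, the interpolation inequality $\|D^2u\|_0\leqslant\eps\|u\|_{2+\gamma}+C_\eps\|u\|_0$ yields $N\leqslant C\eps N+C_\eps'$. Since $N$ is finite, a small $\eps$ gives $N\leqslant C$.
\end{proof}

We now remove the restriction to elementary problems. This is the main theorem of the paper.

\begin{mythm}\label{thEK}
Let Assumption \ref{A1} hold, and let $S$ be any strictly increasing subordinator. Then $V$ is the unique classical solution of \eqref{HJB}. For $t<T$ and $\eta>0$,
\begin{gather}
\|V(t)\|_{2+\gamma}\leqslant C\,(\E L_{T-t})^{-\gamma/2},\label{main1}\\
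\|V(t+\eta)-V(t)\|_0\leqslant C\big(\eta\wedge T+\E[L_{T-t}-L_{T-t-\eta}]\big),\label{main2}\\
\int\|V(t+h)-V(t)\|_0\,\nu(dh)\leqslant C.\label{main3}
\end{gather}
The exponent $\gamma>0$ depends only on $d$ and $K$.
\end{mythm}
\begin{proof}
Let $S^n$ be obtained from $S$ by deleting the jumps of size at most $1/n$ and using the drift $\kappa_n=\kappa+\int_{(0,1/n]}h\,\nu(dh)>0$. Let $\phi_n$ be mollifications of $\phi$ that converge to it. These data define elementary problems with $m_n=m$ and $\Phi_n\geqslant\Phi$. So the constants above do not depend on $n$. Moreover, $S^n\to S$ locally uniformly, and hence $\Lambda_n\to\Lambda$ uniformly on $[0,T]$.

By Lemmas \ref{lemE} and \ref{lemT} and Proposition \ref{proU}, the value functions $V_n$ are bounded and equicontinuous. A subsequence converges locally uniformly to a function $W$, which is Lipschitz in $x$ and equals $\phi$ for $t\geqslant T$. It satisfies \eqref{main1} and \eqref{main2}, and therefore \eqref{main3} by \eqref{comp}. By interpolation, $DW$ and $D^2W$ are uniformly continuous on each $[0,T']\times\R^d$, and they are the local uniform limits of $DV_n$ and $D^2V_n$ there. The integrands of the trap operators are bounded by $C(h\wedge T)$. Consequently
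\begin{equation}\label{lim}
\cA_nV_n\to-H(t,x,DW,D^2W)-\cT W\quad\text{locally uniformly on }[0,T)\times\R^d.
\end{equation}
It remains to identify this limit with $\cA W$.

Suppose $\kappa>0$. By \eqref{w0}, the $V_n$ are uniformly Lipschitz in $t$. So the integral part of $\cA_nV_n$ converges locally uniformly to that of $\cA W$, which is bounded and uniformly continuous. By \eqref{lim}, $\partial_tV_n$ converges locally uniformly. Thus $\partial_tW$ exists and \eqref{HJB} holds. The equation shows that $\partial_tW$ has the required regularity.

Suppose $\kappa=0$. Fix $(t,x)$ with $s=T-t>0$, and let $n>1/\eps$. Write
\[
\cA_nV_n(t,x)=\int_{(\eps,\infty)}\big[V_n(t+h,x)-V_n(t,x)\big]\nu(dh)+I_n.
\]
By \eqref{w0} and Lemma \ref{lemS} iii) and iv), applied to $S^n$,
\[
|I_n|\leqslant C\int_{(0,\eps]}h\,\nu(dh)+C\Big(1-\int_{(\eps,\infty)}\big[\Lambda_n(s)-\Lambda_n(s-h)\big]\nu(dh)\Big).
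\]
Let $n\to\infty$ and then $\eps\to0$. The right side tends to $C(1-\PP(O_s))$, which is zero by Kesten's theorem. Hence $\cA_nV_n(t,x)\to\cA W(t,x)$.

In both cases $W$ is a classical solution. By Proposition \ref{proV}, every classical solution equals $V$.
\end{proof}

Two special cases are worth recording. If $S$ is $\alpha$-stable and $b=g=0$, then $u(s)=V(T-s)$ solves the Bellman equation with a Caputo derivative. In this case $\|u(s)\|_{2+\gamma}\leqslant Cs^{-\alpha\gamma/2}$, with $C$ uniform over $\alpha\in[\alpha_0,1)$ for each $\alpha_0>0$. If $\kappa=0$, $\ell=1$ and $g=\phi=0$, then $V=\Lambda(T-t)$, and \eqref{HJB} says exactly that $\PP(O_{T-t})=1$. So Kesten's theorem cannot be avoided in the proof.

\section{Optimality conditions and optimal feedback controls}

The regularity of $V$ gives a pointwise characterization of optimal controls.

\begin{mythm}\label{thMP}
Let Assumption \ref{A1} hold. An admissible control, with associated pair \eqref{pair}, is optimal if and only if the following two conditions hold at $(t_r,\xi_r)$, for a.e.\ $r<\tau$, almost surely:
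\begin{align}
\cH(t_r,\xi_r,DV,D^2V,v_r)&\leqslant\cH(t_r,\xi_r,DV,D^2V,v)\quad\text{for all }v\in U,\label{mp1}\\
\cT^{\pi_r}V(t_r,\xi_r)&\leqslant\cT^\pi V(t_r,\xi_r)\quad\text{for all plans }\pi.\label{mp2}
\end{align}
Every weak strategy has cost at least $V(t,x)$, with equality if and only if these conditions hold.
\end{mythm}
\begin{proof}
By Theorem \ref{thEK}, formula \eqref{gap} holds with $W=V$. The two brackets in $\Delta$ are nonnegative, and they vanish exactly under \eqref{mp1} and \eqref{mp2}.
\end{proof}

In the original time scale, both conditions hold $dL$-almost everywhere. The first governs the control at active times, and the second governs it during traps. To attain them we need one more assumption.

\begin{assumption}\label{A2}
The set $U$ is compact, and the coefficients are continuous in $v$. For each $(t,x)$, the set $\{(b(t,x,v),y):v\in U,\ y\geqslant g(t,x,v)\}$ is convex.
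\end{assumption}

No convexity is required of $\sigma$, $\delta$ or $\ell$. The last condition is automatic if $b$ and $g$ do not depend on $v$.

\begin{mythm}\label{thFB}
Let Assumptions \ref{A1} and \ref{A2} hold. Then there are a Borel map $\hat v(t,x)$ and a jointly Borel family of plans $\hat\pi(t,x)$ with the following property. For every initial condition, the feedback
\[
v_r=\hat v(t_r,\xi_{r-}),\qquad \pi_r=\hat\pi(t_r,\xi_{r-})
\]
is realized by a weak strategy, and its cost is $V(t,x)$.
\end{mythm}
\begin{proof}
Compactness and continuity give a Borel minimizer $\hat v$ in \eqref{mp1}. For \eqref{mp2}, consider the paths $(z,y)$ that start from $(x,0)$, are constant after $T-t$, and before that time satisfy
\[
(\dot z,\dot y)(\theta)\in\{(b(t+\theta,z,v),p):v\in U,\ g(t+\theta,z,v)\leqslant p\leqslant K\}.
\]
By Filippov's theorem \cite{Fil}, they form a compact set, whose graph in $(t,x)$ is closed. The functional
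\[
\int\big[V(t+h,z(h))-V(t+h,x)+y(h)\big]\nu(dh)
\]
is continuous on this graph, so it has a Borel minimizer. Filippov's selection lemma turns the minimizer into a Borel plan with the same $z$ and no larger cost. This defines $\hat\pi$ for the class $\cU'$. For the class $\cU$, minimize the integrand for each $h$ in the same way.

Let $\hat a,\hat\beta,\hat\zeta$ be the resulting diffusion matrix, drift and jump coefficient in \eqref{oper}. Extend them by $I,0,0$ after $T$. They are merely Borel, and we follow Krylov's existence proof \cite[Section 2.6]{K80}. Let $a_j,\beta_j,\zeta_j$ be their mollifications in $x$. Let $\xi^j$ solve the corresponding Lipschitz equation, with diffusion coefficient $(2a_j)^{1/2}$. By Aldous's criterion, the laws of $(t+S,\xi^j)$ are tight.

Given $S$, each $\xi^j$ is a perturbed It\^o process with $|A|_M\leqslant C(M+\hat S_M)$. Let $\mu_M$ be the expected occupation measure of $t+S$ on $[0,M]$. Lemma \ref{lemG} i) and H\"older's inequality give
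\begin{equation}\label{Kry}
\E\int_0^Mf(t+S_r,\xi^j_r)\,dr\leqslant C_M\|f\|_{L^{d+3}(\mu_M\otimes dx)}
\end{equation}
for Borel $f\geqslant0$ vanishing for $|x|>M$. Every weak limit satisfies \eqref{Kry} as well, first for continuous $f$ and then for Borel $f$.

Let $\mathcal G_j$ and $\mathcal G$ be the generators associated with the mollified and the original coefficients. For $\psi\in C_c^\infty(\R^{1+d})$, the functions $\mathcal G_j\psi$ are uniformly bounded and vanish for large $|x|$. They converge to $\mathcal G\psi$ almost everywhere for $\mu_M\otimes dx$, and hence in $L^{d+3}(\mu_M\otimes dx)$. Approximate $\mathcal G\psi$ in this space by continuous functions and use \eqref{Kry}. It follows that every weak limit solves the martingale problem for $\mathcal G$. It is therefore a weak solution of the closed-loop equation \eqref{oper}. Its cost is $V(t,x)$ by Theorem \ref{thMP}.
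\end{proof}

\section{Application to cash management in bear markets}

Consider an agent who can hold a risky position only in whole lots. Let $U\subset[0,\infty)$ be the finite set of possible positions, and let the cash balance satisfy
\[
dx(s)=b(s,x(s))\,ds+\mu v(s)\,dL_s+\big(\sigma_0+\sigma_1v(s)\big)\,dB_{L_s},\qquad \sigma_0>0,\ \sigma_1\geqslant0.
\]
The net income $b$ accrues at all times, while returns and risk accrue only when the market trades. The agent minimizes
\[
\E\Big[\int_0^Tg(s,x(s))\,ds+\int_0^Tc(v(s))\,dL_s+\phi(x(T))\Big].
\]
Here $g$ penalizes deviations from a cash target and $c$ is a trading fee. Suppose that $b,g,\phi$ satisfy Assumption \ref{A1}. Then Assumption \ref{A2} holds as well, although the diffusion is controlled and $U$ is finite.

Condition \eqref{mp2} is automatic in this model. By Theorem \ref{thMP}, a strategy is optimal if and only if, $dL\otimes d\PP$-almost everywhere, $v(s)$ minimizes
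\[
\tfrac12(\sigma_0+\sigma_1v)^2V_{xx}(s,x(s))+\mu vV_x(s,x(s))+c(v)\quad\text{over }v\in U.
\]
By Theorem \ref{thFB}, such a strategy exists in the weak formulation. For $U=\{0,1\}$, put
\[
\Psi=\big(\sigma_0\sigma_1+\tfrac12\sigma_1^2\big)V_{xx}+\mu V_x+c(1)-c(0).
\]
The agent invests where $\Psi<0$ and stays out where $\Psi>0$. By Theorem \ref{thEK}, $\Psi$ is continuous on $[0,T)\times\R$, so both regions are relatively open for every strictly increasing subordinator.

\section{Concluding remarks}

For bounded Lipschitz coefficients and a $C^{1,1}$ terminal cost, a uniformly elliptic sub-diffusion smooths the value function at active times as Brownian motion does. The remaining time $T-t$ is replaced by $\E L_{T-t}$, and the H\"older exponent does not depend on the subordinator.

Several questions remain open here. We make no claim of smoothness inside a trap, where the problem is of first order. The feedback of Theorem \ref{thFB} is realized only in the weak formulation, although its cost equals the infimum over admissible controls. The $C^{1,1}$ bound on $\phi$ is used in Lemma \ref{lemT}, and we do not know whether Lipschitz continuity suffices for every subordinator. Finally, for the fully coupled systems of \cite{HSZ}, the matrix $a$ would depend on $V$ and $DV$, and Lemma \ref{lemT} does not cover this case.

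\end{document}
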